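# Locally Optimal Queries, Exponentially Long Sessions: Worst-Case Bounds for Sequential Diagnosis with Explicit-Entailments Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sequential diagnosis* locates the faults of a system by posing queries to an oracle. Rodler, Schmid and Schekotihin (2017) showed how to compute an irredundant set of system sentences that splits $n$ leading diagnoses as evenly as possible. We ask how many such queries a whole session can need. We assume exact optimization, yes/no answers, and a session that ends when one minimal diagnosis is left. For $m$ sentences, $m$ single-sentence queries would always suffice.

For $48\le n\le m$, the worst-case number of optimized queries is $2^{\Theta(n\log(2m/n))}$, both for split-in-half and for entropy. The lower bound uses Horn instances with one faulty sentence and, for entropy, fault probabilities $1/2$. Each query that it counts is forced, is chosen with all minimal diagnoses in view, and eliminates at least half of them.

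With the $n$ most probable diagnoses, for fixed even $n\ge4$, the worst case of split-in-half is $\Theta(m^{n/2})$. This lower bound also holds for entropy, and in expectation under correct, small fault probabilities. In contrast, suppose the probabilities are correct and a fault-free system has prior probability bounded away from zero. Then sampling the leading diagnoses by their probabilities gives $O(m+m^2/n)$ expected queries, for every even $n$.

## 1. Introduction

**Model-based diagnosis** explains the misbehavior of a system by *diagnoses*, which are sets of sentences whose retraction reconciles the system model with the evidence (Reiter, 1987). Usually several minimal diagnoses compete.

**Sequential diagnosis** resolves this competition in a loop. It computes a few *leading diagnoses*, selects a query on which they disagree, and records the oracle's answer. The standard selection measures are entropy, ENT (de Kleer & Williams, 1987), and split-in-half, SPL (Shchekotykhin et al., 2012).

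**Query optimization** for one iteration of this loop is the subject of Rodler, Schmid and Schekotihin (2017), henceforth RSS. In the default mode of their method, a query is a set of system sentences. Phase P1 finds the best achievable split of the leading diagnoses. Phase P2 finds a cheapest irredundant query with that split.

**The length of the whole session** is what these optimizations are meant to reduce. RSS prove that the loop terminates, and their argument gives the bound $2^m$ for $m$ sentences. We know of no better bound for this loop, and of no superpolynomial lower bound. One would expect that repeated halving ends quickly, and that more leading diagnoses can only help. In the worst case, both expectations fail.

**Contributions.** Consider the default mode with exact optimization, yes/no answers and the goal of a single minimal diagnosis. We show the following.

1. With $n$ leading diagnoses, $48\le n\le m$, the worst-case length is $2^{\Theta(n\log(2m/n))}$ (Corollary 1). No rule for choosing the leading diagnoses, breaking ties or pricing queries avoids the lower bound. For ENT it uses fault probabilities $1/2$.
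2. A session with one faulty sentence can take $2^{\Omega(m)}$ queries, although each of these queries is computed from *all* minimal diagnoses and there are only $O(m)$ of them (Theorem 1).
3. For fixed even $n\ge4$ and most probable leading diagnoses, the exact worst-case exponent of SPL is $n/2$. The lower bound holds for ENT too, and in expectation under correct, small fault probabilities (Theorem 2).
4. Under correct probabilities, with a fault-free system of at least constant prior probability, the expected length is polynomial if the leading diagnoses are sampled by probability. It is linear if ENT uses all minimal diagnoses (Theorem 3).

**Organization.** Sec. 2 fixes the setting. Sec. 3 presents the results and constructions. Sec. 4 discusses related work, and Sec. 5 concludes. Appendix A contains the longer proofs, and Appendix B lists the main symbols.

## 2. Preliminaries

### 2.1 Knowledge Base Debugging

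We use the framework of RSS, over a logic whose entailment is monotonic, idempotent and extensive. A *diagnosis problem instance* (DPI) $\langle\mathcal K,\mathcal B,P,N\rangle_R$ consists of

- a set $\mathcal K$ of at most $m$ possibly faulty sentences,
- correct background knowledge $\mathcal B$,
- positive and negative test cases $P$ and $N$, each test case being a set of sentences, and
- requirements $R$, which include consistency and are preserved under logical weakening.

For $\mathcal D\subseteq\mathcal K$, put $\mathcal K^*_{\mathcal D}:=(\mathcal K\setminus\mathcal D)\cup\mathcal B\cup\bigcup P$. The set $\mathcal D$ is a *diagnosis* if $\mathcal K^*_{\mathcal D}$ meets $R$ and entails no member of $N$. We assume that a diagnosis exists.

Fault probabilities $p(\alpha)\in(0,1)$ for $\alpha\in\mathcal K$ define
$$p(\mathcal D):=\prod_{\alpha\in\mathcal D}p(\alpha)\prod_{\alpha\in\mathcal K\setminus\mathcal D}(1-p(\alpha)),\qquad \kappa:=\prod_{\alpha\in\mathcal K}(1-p(\alpha)).$$
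Thus $\kappa$ is the prior probability that nothing is faulty.

### 2.2 Sequential Diagnosis

Let $\mathbf D$ be a set of at least two minimal diagnoses, the *leading diagnoses*. A set $Q\subseteq\mathcal K$ divides $\mathbf D$ into
$$\mathbf D^+(Q)=\{\mathcal D\in\mathbf D:\mathcal D\cap Q=\emptyset\},\qquad \mathbf D^-(Q)=\mathbf D\setminus\mathbf D^+(Q).$$
If both parts are non-empty, $Q$ is an *explicit-entailments query*, and the two parts form its *q-partition* (RSS, Sec. 3.2.2). All queries in this work are of this kind.

**Definition 1 (Optimized Query).** Let $\omega$ assign positive weights to $\mathbf D$, extended additively to subsets. A query $Q$ is *optimized* if

- **(O1)** it minimizes $|\omega(\mathbf D^+(Q))-\omega(\mathbf D^-(Q))|$ among all queries, and
- **(O2)** no proper subset of $Q$ has the same q-partition.

SPL corresponds to $\omega=1$, and ENT to $\omega=p$. With optimality threshold zero, P1 ensures (O1), and P2 ensures (O2) whatever the query cost measure. Our bounds hold for every way of choosing among optimized queries.

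**Definition 2 (Fault Set, Session).** A *fault set* is a diagnosis $F$ such that $\mathcal K^*_F$ entails no sentence of $F$. Its oracle answers $Q$ positively iff $\mathcal K_F^*\models Q$, that is, iff $Q\cap F=\emptyset$.

A *session* repeats the following until one minimal diagnosis is left. It obtains leading diagnoses for the current DPI, asks an optimized query, and adds the query to $P$ or $N$ according to the answer. Its *length* is the number of queries.

A session *with $n$ leading diagnoses* uses $n$ minimal diagnoses in each iteration, or all of them if there are fewer. A *random fault set* is drawn from the fault sets of the initial DPI with probability proportional to $p(F)$. This is what we mean by correct probabilities.

Call a sentence *settled* if it has occurred in a positively answered query or in a query of size one.

**Lemma 1.**

(a) Every minimal diagnosis is a fault set.

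(b) The fault sets after an answer are exactly the previous fault sets that give this answer.

(c) No query is asked twice, and no optimized query contains a settled sentence.

*Proof.* (a) If $\mathcal K^*_{\mathcal D}$ entails some $\alpha\in\mathcal D$, it is equivalent to $\mathcal K^*_{\mathcal D\setminus\{\alpha\}}$. So $\mathcal D$ is not minimal.

(b) Suppose $Q$ is added to $P$. If $F\cap Q=\emptyset$, then $\mathcal K_F^*$ does not change. Otherwise it now contains a sentence of $F$. Suppose instead that $Q$ is added to $N$. This imposes the extra condition $\mathcal K_F^*\not\models Q$, which for a fault set means $F\cap Q\ne\emptyset$.

(c) By (a) and (b), all current minimal diagnoses agree with all earlier answers. Hence an earlier query no longer splits them. Likewise, a settled sentence lies in none of them or in all of them. A query containing it would violate (O2) in the first case and have empty $\mathbf D^+$ in the second. ∎

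In particular, a session consisting of single-sentence queries has length at most $m$.

**Lemma 2.** Let $F$ be a random fault set. At any point of a session, let $\pi$ be $p$ normalized over all current minimal diagnoses. Given the history, each current minimal diagnosis $\mathcal D$ equals $F$ with probability at least $\kappa\,\pi(\mathcal D)$.

*Proof.* By Lemma 1(b), the conditional distribution of $F$ is $p$ normalized over the current fault sets. These include the minimal diagnoses, and each of them contains a minimal diagnosis. The supersets of a set $\mathcal D'$ have total prior probability $\prod_{\alpha\in\mathcal D'}p(\alpha)\le p(\mathcal D')/\kappa$. So the normalizing constant is at most $1/\kappa$ times that of $\pi$. ∎

### 2.3 The Addressed Problem

**Problem 1 (Session Length).**

**Given:** Numbers $m$ and $n$, the measure SPL or ENT, and a rule for choosing leading diagnoses.

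**Find:** The largest possible session length, and the largest possible expected length for a random fault set, over all DPIs with $|\mathcal K|\le m$ and all fault probabilities.

## 3. The Length of a Diagnosis Session

### 3.1 Intuition and Overview

By Lemma 1, at most $m$ queries settle a sentence. A long session therefore consists almost entirely of negative answers to larger queries. Such an answer removes $\mathbf D^+(Q)$, but the leading diagnoses can be replenished in two ways:

- Supersets of the removed diagnoses become minimal.
- Minimal diagnoses that were not among the leading ones take the vacant places.

Sec. 3.2 limits the session length by limiting the size of optimized queries. Secs. 3.3 and 3.4 show that either mechanism alone attains this limit, up to a constant factor in the exponent. Sec. 3.5 shows that the expected length is polynomial when both are controlled.

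### 3.2 An Upper Bound

**Lemma 3.** Let $Q$ be optimized with $q:=|Q|\ge2$. Put $W:=\omega(\mathbf D)$ and $\beta:=\omega(\mathbf D^+(Q))$. Then:

(a) $q\le|\mathbf D^-(Q)|$ and $\beta\ge W/3$.

(b) If the weights are integers, then $q\le\lceil W/2\rceil$. If moreover $W$ is even, then $q\le\beta$.

*Proof.* By (O2), each $\alpha\in Q$ has a *private* diagnosis, which meets $Q$ exactly in $\alpha$. Hence $q\le|\mathbf D^-(Q)|$. If $\beta\ge W/2$, all claims follow.

Let $\beta<W/2$. A non-empty proper subset $Q'$ of $Q$ is a query with $\omega(\mathbf D^-(Q'))<W-\beta$. So (O1) forces $\omega(\mathbf D^-(Q'))\le\beta$. Writing $Q$ as the union of two such subsets gives $W-\beta\le2\beta$.

Now let the weights be integers, and take $Q'=Q\setminus\{\alpha\}$. Counting private diagnoses gives $q-1\le\beta\le\lceil W/2\rceil-1$. Also, the private diagnoses of each $\alpha$ weigh at least $W-2\beta$ in total. For even $W$ this is at least $2$, so $q\le2(q-1)\le\beta$. ∎

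Since no query is repeated, we obtain:

**Proposition 1.** A session with $n$ leading diagnoses has length at most $\sum_{i=1}^{n-1}\binom mi$. For SPL, its length is at most $\sum_{i=1}^{\lceil n/2\rceil}\binom mi$.

For $n\le m$, the first sum is at most $(em/n)^n$. If $n$ is also even, the second is at most $(2em/n)^{n/2}$.

### 3.3 Sessions in Which All Minimal Diagnoses Are Known

In a *Horn DPI*, $\mathcal K$ is a set of propositional atoms, $\mathcal B$ is a set of Horn clauses, $P=N=\emptyset$ initially, and $R=\{\text{consistency}\}$.

It is convenient to work with complements of diagnoses. Suppose all answers so far were negative. Call $X\subseteq\mathcal K$ *admissible* if it is the set of true $\mathcal K$-atoms in a model of $\mathcal B$ and includes no member of $N$.

A consistent Horn theory entails exactly the atoms of its least model. So $\mathcal K\setminus X$ is a diagnosis iff $X$ lies in an admissible set. It follows that

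- the fault sets are the complements of the admissible sets, and
- the minimal diagnoses are the complements of the maximal admissible sets, which we call *maximal sets*.

The diagnosis of a maximal set $X$ predicts a positive answer to $Q$ iff $Q\subseteq X$.

**Theorem 1.** For all $s\ge1$ and $r\ge2$ there is a Horn DPI of size polynomial in $|\mathcal K|=(r+24)s+11$, with an atom $x\in\mathcal K$, that has the following properties. Use all minimal diagnoses as leading diagnoses, and use either SPL, or ENT with all fault probabilities $1/2$.

(a) For the fault set $\{x\}$, every session begins with the same $r^s-1$ queries.

(b) Before each of these queries there are at most $32s+16$ minimal diagnoses, and the answer eliminates at least half of them.

(c) For a random fault set with all fault probabilities $1/2$, the session begins with these same queries with probability at least $1-(1+2^{-r})^{-s}$.

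For $r=2$ and $m=26s+11$, the length is thus $2^{\Omega(m)}$ with probability $1-2^{-\Omega(m)}$. We describe the instance here and analyze it in Appendix A.

**The Counter.** The session is made to run through the reflected Gray code over $\Sigma=\{0,\dots,r-1\}$. Let $\Gamma_0$ consist of the empty word, and let
$$\Gamma_{\ell+1}:=0\,\Gamma_\ell,\ \ 1\,\Gamma_\ell^{\rm rev},\ \ 2\,\Gamma_\ell,\ \ 3\,\Gamma_\ell^{\rm rev},\ \dots$$
Write $\Gamma_s=v^1,\dots,v^L$, where $L=r^s$.

For $b\in\{0,1\}$, a *$b$-pair* is a set $\{c,c+1\}\subseteq\Sigma$ with $c\equiv b \pmod 2$. A set of digits is *$b$-closed* if it contains both or neither of the members of each $b$-pair.

Let $\sigma_{j,0}$ be the last word of $\Gamma_{s-j}$, and $\sigma_{j,1}$ the first. We index their positions by $j+1,\dots,s$. Induction on $s$ gives two facts, the second because reversing a list preserves adjacency.

- **(G1)** The words with a given prefix are consecutive, and the next digit is monotone along them.
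- **(G2)** Two words are adjacent in $\Gamma_s$ iff they have the form $u\,c\,\sigma_{j,b}$ and $u\,c'\,\sigma_{j,b}$, where $u\in\Sigma^{j-1}$ and $\{c,c'\}$ is a $b$-pair.

**The Atoms.** Put $h:=4s+2$ and $f:=2h$. The set $\mathcal K$ consists of

- the atom $x$,
- atoms $a_{j,c}$ for $1\le j\le s$ and $c\in\Sigma$, those with a fixed $j$ forming *layer* $j$,
- two *markers* of each *type* $(j,b)$, for $1\le j\le s$ and $b\in\{0,1\}$,
- a set $Z$ of $f$ atoms, and
- $f+h$ *ballast* atoms.

Their number is $1+rs+4s+5h=(r+24)s+11$. For a word $v$ and a set $X\subseteq\mathcal K$, put
$$Q(v):=\{x,a_{1,v_1},\dots,a_{s,v_s}\},\qquad X_j:=\{c:a_{j,c}\in X\}.$$
Call $X$ *$(j,b)$-thin* if it contains at most one marker, contains at most one atom of $Z$, and has $X_i\subseteq\{\sigma_{j,b}(i)\}$ for all $i>j$.

**The Background Knowledge.** The models of $\mathcal B$ are the sets $X\subseteq\mathcal K$ that obey three rules.

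- **(R1)** If $X$ contains a marker of type $(j,b)$ and is not $(j,b)$-thin, then $X_j$ is $b$-closed.
- **(R2)** If $X$ contains $x$ and a ballast atom $d$, then $X=\{x,d\}$.
- **(R3)** $Q(v^1)\not\subseteq X$.

Negative clauses express (R2) and (R3). Rule (R1) is expressed by the clauses $y\wedge\tau\wedge a_{j,c}\to a_{j,c'}$, where $y$ has type $(j,b)$ and $\{c,c'\}$ is a $b$-pair. Here $\tau$ is another marker, a conjunction of two distinct atoms of $Z$, or an atom $a_{i,c''}$ with $i>j$ and $c''\ne\sigma_{j,b}(i)$.

The negative answer to $Q(v^t)$ makes $2f$ new sets maximal. These *clones* all include $Q(v^{t+1})$, and any query that separates them is too unbalanced. So the next query eliminates exactly one more word.

**Example 1.** Let $s=r=2$, so that $\Gamma_2=00,01,11,10$. Consider $X=Q(11)\cup\{y,z\}$, where $y$ has type $(1,0)$ and $z\in Z$. This set is $(1,0)$-thin and admissible. Initially it is not maximal, since $a_{1,0}$ can be added.

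After the negative answer to $Q(01)$, adding $a_{1,0}$ is forbidden. Adding a ballast atom violates (R2). Adding any other atom destroys thinness, and (R1) then demands $a_{1,0}$. So all $2f$ choices of $(y,z)$ now give maximal sets. ∎

**Corollary 1.** Let $48\le n\le m$, and fix any rule for choosing $n$ leading diagnoses. For SPL and for ENT, the largest session length over all DPIs, fault sets and fault probabilities lies between
$$(7m/n)^{n/80}-1\quad\text{and}\quad(em/n)^n .$$

*Proof.* The upper bound is Proposition 1. For the lower bound, take $s=\lfloor(n-16)/32\rfloor\ge n/80$ and $r=\lfloor(m-11)/s\rfloor-24$. Since $(m-11)/(n-16)\ge m/n$, we have $r\ge32m/n-25\ge7m/n$. The DPI of Theorem 1 has at most $m$ sentences. By part (b), the rule returns all minimal diagnoses during the first $r^s-1$ iterations. ∎

**Remark 1.** In their experiments, RSS let P1 accept any q-partition whose ENT value is within $0.01$ bits of a perfect split. The analysis in Appendix A works for every $f\ge2h$. With $f=4h$, even the best split puts at least $4/7$ of the diagnoses on one side, and so loses more than $0.014$ bits. P1 then returns the exact optimum, and the exponential lower bound persists. ∎

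### 3.4 Sessions with the Most Probable Diagnoses

In practice, fault probabilities are small and the leading diagnoses are often the most probable minimal ones. In this setting the exponent $n/2$ of Proposition 1 is attained.

**Theorem 2.** Let $n\ge4$ be even, let $m\ge2n$, and put $r:=\lfloor2m/n\rfloor-1$. There are a Horn DPI with $|\mathcal K|\le m$ and fault probabilities with $\kappa\ge5/6$ such that every SPL or ENT session using the $n$ most probable minimal diagnoses has

(a) length at least $r^{n/2}$ for some fault set that is a minimal diagnosis, and

(b) expected length at least $r^{n/2}/3$ for a random fault set.

Since $r\ge m/n$, the worst case of SPL under this rule lies between $(m/n)^{n/2}$ and $(2em/n)^{n/2}$.

**Example 2.** For $m=105$ and $n=10$, Theorem 2 gives a session of at least $20^5=3{,}200{,}000$ queries, and an expected length above one million. With two leading diagnoses, the same DPI is solved within 105 queries, by Proposition 1. ∎

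### 3.5 Sessions of Polynomial Expected Length

A *sampling session* of size $n$ draws, in each iteration, $n$ independent samples from the distribution $\pi$ of Lemma 2. It uses them as leading diagnoses, weighted by multiplicity. If all samples coincide, it adds any second minimal diagnosis, so that the query has size one.

**Theorem 3.** Consider any DPI, any fault probabilities and a random fault set.

(a) An ENT session that uses all minimal diagnoses has expected length at most $3m/\kappa$.

(b) For even $n\ge2$, a sampling session of size $n$ has expected length at most $288\,m\max(1,m/n)/\kappa$.

Part (b) allows for the fact that the query is selected to fit the sample. The reason is Lemma 3: a query with $q\ge2$ sentences is supported by at least $\max(q,n/3)$ samples.

Neither safeguard in (a) can simply be dropped. By Theorem 1(c) with $r=2$, the factor $1/\kappa$ cannot be replaced by $\kappa^{-o(1)}$. By Theorem 2, a large $\kappa$ does not suffice when only the most probable diagnoses are used. On the instances of Theorem 2, sampling reduces the expected length from $\Omega((m/n)^{n/2})$ to $O(m^2/n)$.

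## 4. Related Work

Entropy-based selection and leading diagnoses go back to de Kleer and Williams (1987, 1989). Shchekotykhin et al. (2012) study ENT and SPL for ontology debugging. The query optimization analyzed here is due to RSS; see also Rodler (2023). The complexity results of RSS concern the computation of a single query.

The closest studies of session length that we know are experimental. Rodler and Schmid (2018) find no significant average difference between 6, 10 and 14 leading diagnoses, and observe that SPL often does better with fewer. Rodler and Elichanova (2020) and Rodler (2022) compare best-first with random samples. In the former study, best-first samples rank first in the number of measurements at small sample sizes, but not at larger ones. Theorems 2 and 3 give a provable separation of this kind, for sampling by probability and with replacement.

Rodler and Eichholzer (2019) propose single-sentence queries. They also distinguish experts who merely reject a query from experts who name a wrong sentence in it. With the latter, every query settles a sentence, so $m$ queries suffice. Theorem 1 shows that the gap between these expert types can be exponential.

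For a fixed set of $M$ equally likely hypotheses, greedy splitting is within a factor $O(\log M)$ of the optimal expected cost (Kosaraju, Przytycka & Borgstrom, 1999; Dasgupta, 2004). These guarantees do not apply here, because the set being split is recomputed after each answer.

Forcing a greedy method through a Gray code is an idea familiar from Klee and Minty (1972). The counting argument for Theorem 3(b) is an instance of the Occam argument of Blumer et al. (1987).

## 5. Conclusions

For $48\le n\le m$, we determined the worst-case length of sessions with optimized explicit-entailments queries up to a constant factor in the exponent. For SPL with a fixed even number of most probable diagnoses, we determined the exponent exactly. The worst case grows with the number of leading diagnoses, and it can be exponential even when no minimal diagnosis is overlooked.

Our instances are adversarial and contain large diagnoses, so they do not contradict the good behavior observed on benchmarks. We have not analyzed the optional phase P3 of RSS, and Theorem 3 does not account for the computational cost of sampling. It remains open whether ENT with all minimal diagnoses can need exponentially many queries when all sentences have the same small constant fault probability.

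## Appendix A: Proofs

### Proof of Theorem 1

Fix $1\le t<L$, and suppose that the queries so far were $Q(v^2),\dots,Q(v^t)$, all answered negatively. Call $v^1,\dots,v^t$ *dead* and the other words *alive*. A set is admissible iff it obeys (R1) and (R2) and includes $Q(w)$ for no dead word $w$.

Put $v:=v^{t+1}$. We show that $Q(v)$ is the only optimized query. With fault probabilities $1/2$, all diagnoses have equal weight, so ENT and SPL coincide.

**Step 1: The alive words.** By (G2), the words $v^t$ and $v$ differ in one position $j$. There $\{v^t_j,v_j\}$ is a $b$-pair for some $b$, and both words end in $\sigma_{j,b}$. We keep $j$ and $b$ fixed.

Let $J_i$ consist of $v_i$ and all digits $c$ such that the words with prefix $v_1\cdots v_{i-1}c$ come after $v$. By (G1), $J_i$ is an interval from $v_i$ to $0$ or to $r-1$. We record four facts.

- **(F1)** All words in $J_1\times\dots\times J_s$ are alive. So are all words in $J_1\times\dots\times J_{i-1}\times(J_i\setminus\{v_i\})\times\Sigma^{s-i}$. To see this, consider the first position at which such a word differs from $v$.
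- **(F2)** Let $X$ be admissible, with $x\in X$ and all $X_l$ non-empty. If $v_l\in X_l$ for all $l<i$, then $X_i\subseteq J_i$. Otherwise $X$ would include $Q(w)$ for a word $w$ before $v$.
- **(F3)** If $v_i\in A\subseteq J_i$ and $A$ is $b'$-closed, then $J_i$ is $b'$-closed. Indeed, a pair split by $J_i$ consists of $v_i$ and a digit outside $J_i$, so $A$ would split it too.
- **(F4)** If $X$ is admissible and $Q(v)\subseteq X$, then $X_j$ is not $b$-closed. Otherwise $X$ would include $Q(v^t)$.

**Step 2: The maximal sets.** Put
$$C:=\{x\}\cup\{a_{i,c}:i\le j,\ c\in J_i\}\cup\{a_{i,v_i}:i>j\}.$$
The *clones* are the $2f$ sets $C\cup\{y,z\}$, where $y$ has type $(j,b)$ and $z\in Z$. They are $(j,b)$-thin, and hence admissible by (F1).

An admissible superset of a clone is $(j,b)$-thin by (F4) and (R1). By (F2) and (R2), it then equals the clone. So the clones are maximal. By (R2), so are the $f+h$ *ballast sets* $\{x,d\}$.

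We claim that there are at most $h$ other maximal sets, and that every maximal set including $Q(v)$ includes $C$. Let $X$ be a maximal set other than a ballast set.

*Case 1: $x\notin X$.* The set $G_0:=\mathcal K\setminus\{x\}$ is admissible, so $X=G_0$.

In the remaining cases, $X$ contains $x$ and no ballast atom.

*Case 2: $X_i=\emptyset$ for some $i$.* Let $G_i$ be $\mathcal K$ without layer $i$ and without the ballast atoms. Each layer of $G_i$ is empty or full, so $G_i$ obeys (R1). It includes no $Q(w)$. Hence it is admissible, and $X=G_i$.

*Case 3: All $X_i$ are non-empty, and $X$ has a marker of a type $(j',b')$ for which $X_{j'}$ is not $b'$-closed.* By (R1), $X$ is $(j',b')$-thin. So it has only this marker, and its layers after $j'$ spell $\sigma_{j',b'}$.

Complete every $b'$-pair that meets $X_{j'}$. The resulting proper superset of $X$ obeys (R1) and (R2). By maximality, it includes $Q(w)$ for a dead word $w$, and $w_{j'}$ is one of the added digits. Replacing this digit by its partner gives a word $w'$ with $Q(w')\subseteq X$, so $w'$ is alive.

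By (G2), $w$ and $w'$ are adjacent. Hence $w=v^t$, $w'=v$ and $(j',b')=(j,b)$. By (F2) and thinness, $X$ lies in a clone, so it is a clone.

*Case 4: All $X_i$ are non-empty, and $X_{j'}$ is $b'$-closed for each type $(j',b')$ of a marker in $X$.* Let $\hat J_l$ consist of the atoms $a_{l,c}$ with $c\in J_l$, together with all markers of the types $(l,b')$ for which $J_l$ is $b'$-closed.

Let $i$ be the first index with $v_i\notin X_i$, or $s+1$ if there is none. For each $l<i$, (F2) and (F3) show that $\hat J_l$ contains all atoms of $X$ in layer $l$ and all markers of $X$ of types $(l,\cdot)$.

If $i=s+1$, then $X$ lies in
$$T:=\{x\}\cup Z\cup\hat J_1\cup\dots\cup\hat J_s.$$
This set is admissible by (F1). So $X=T$, and $T\supseteq C$.

If $i\le s$, then $\emptyset\ne X_i\subseteq J_i\setminus\{v_i\}$ by (F2). Only $\emptyset$ and $\Sigma$ are both $0$-closed and $1$-closed. Therefore
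$$S:=\{b':X\text{ has a marker of type }(i,b')\}$$
is $\emptyset$, $\{0\}$ or $\{1\}$. Now $X$ lies in the union of

- $\{x\}\cup Z\cup\hat J_1\cup\dots\cup\hat J_{i-1}$,
- the atoms $a_{i,c}$ for $c$ in the largest subset of $J_i\setminus\{v_i\}$ that is $b'$-closed for all $b'\in S$,
- the markers of types $(i,b')$ with $b'\in S$, and
- all layers $l>i$, together with all markers of types $(l,\cdot)$ for $l>i$.

This union is admissible by (F1), so it equals $X$. It depends only on $i$ and $S$, which leaves at most $3s$ possibilities.

Cases 1, 2 and 4 give at most $1+s+1+3s=h$ sets, and only $T$ among them includes $Q(v)$. No ballast set includes $Q(v)$. This proves the claim. In total there are at most $3f+2h=32s+16$ maximal sets.

**Step 3: The optimal q-partition.** All $2f$ clones include $C$, while $G_0$ and the ballast sets do not. Therefore
$$f+h+1\le|\mathbf D^-(C)|\le f+2h\le2f\le|\mathbf D^+(C)|. \tag{1}$$
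Condition (O1) asks to maximize the smaller side of the q-partition.

An atom outside $C$ belongs to at most $f$ of the clones and ballast sets together. A query containing such an atom has $|\mathbf D^+|\le f+h$, so it is strictly worse than $C$.

A query $Q\subseteq C$ has $\mathbf D^-(Q)\subseteq\mathbf D^-(C)$, so it is strictly worse unless equality holds. Thus every optimized query is a subset of $C$ with the q-partition of $C$.

**Step 4: The query.** For each $\alpha\in Q(v)$, we give an admissible set $Y\supseteq C\setminus\{\alpha\}$ such that no admissible superset of $Y$ contains $\alpha$.

- For $\alpha=x$, take $Y=G_0$.
- For $\alpha=a_{i,v_i}$ with $i>j$, take $Y=G_i$. Adding $\alpha$ completes $Q(v^t)$.
- For $\alpha=a_{i,v_i}$ with $i<j$, take $Y=(C\setminus\{\alpha\})\cup\{a_{j,v^t_j}\}$. This set is admissible by (F1), and adding $\alpha$ completes $Q(v^t)$.
- For $\alpha=a_{j,v_j}$, let $Y$ consist of $C\setminus\{\alpha\}$ and both markers of type $(j,b)$. The $b$-partner of $v_j$ lies outside $J_j$, so $J_j\setminus\{v_j\}$ is $b$-closed. With (F1), this makes $Y$ admissible. No superset of $Y$ is thin, so (R1) and (F4) exclude $\alpha$.

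Extend $Y$ to a maximal set. That set includes $C\setminus\{\alpha\}$ but not $C$. So a subset of $C$ with the q-partition of $C$ must contain $\alpha$.

Every optimized query therefore includes $Q(v)$. By Step 2, $Q(v)$ already has the q-partition of $C$. By (O2), it is the only optimized query.

The set $\{x\}=\mathcal K\setminus G_0$ is a fault set, and its oracle rejects every $Q(v)$. Induction on $t$ proves (a). Step 2 and (1) prove (b).

**Step 5: Random fault sets.** Here $X=\mathcal K\setminus F$ is a uniformly random model of $\mathcal B$. If some $X_i$ is empty, every $Q(v)$ is rejected and the same induction applies.

Let $\mathcal A$ be the set of models with all $X_i$ non-empty. For $I\subseteq\{1,\dots,s\}$, emptying the layers in $I$ maps $\mathcal A$ to models. This is because each clause with its head in a layer also has a body atom in that layer.

The map is at most $2^{r|I|}$-to-one, and its images for different $I$ are disjoint. So the number of models is at least
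$$|\mathcal A|\sum_I2^{-r|I|}=|\mathcal A|\,(1+2^{-r})^s.$$
This proves (c). ∎

### Proof of Theorem 2

**The instance.** Put $s:=n/2\ge2$, and note that $r\ge3$. Let $\mathcal K$ consist of $s$ layers of $r$ atoms $a_{j,c}$, and of atoms $z_1,\dots,z_s$. Then $|\mathcal K|=s(r+1)\le m$. Using auxiliary atoms $o_1,\dots,o_s,g$, let $\mathcal B$ contain, for $c\ne c'$ and $i\ne l$,
$$a_{j,c}\to o_j,\quad a_{j,c}\wedge a_{j,c'}\to g,\quad \neg(g\wedge o_1\wedge\dots\wedge o_s),\quad\neg(g\wedge z_i),\quad\neg(z_i\wedge z_l).$$

A *transversal* consists of one atom from each layer. There are $L=r^s$ transversals. Initially, the maximal sets are

- the $s$ *guards* $G_j$, where $G_j$ is the union of all layers except layer $j$, and
- the sets $Q\cup\{z_i\}$, where $Q$ is a transversal.

Suppose that some transversals have been asked and rejected, and nothing else has been asked. The guards remain maximal, and so do the sets $Q\cup\{z_i\}$ for unasked $Q$. Every other maximal set is a proper subset of some $Q\cup\{z_i\}$.

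**The probabilities.** Put $\rho(\alpha):=(1-p(\alpha))/p(\alpha)$. Then $p(\mathcal K\setminus X)$ is proportional to the *weight* $\prod_{\alpha\in X}\rho(\alpha)$.

Choose $M\ge12m$, and choose $\theta>1$ with $\gamma:=\theta^{2m}\le1+1/(2s)$. Choose the values $\rho(a_{j,c})\in[M,\theta M]$ generically, so that the transversals have distinct weights. Put
$$\rho(z_i):=\theta^{-m}M^{(s-1)r-s},\qquad A:=M^{(s-1)r}.$$
Since $(s-1)r-s\ge1$, every $\rho(\alpha)$ is at least $6m$. Thus $p(\alpha)\le1/(6m)$ and $\kappa\ge5/6$. The weights of the maximal sets fall into three ranges:

- Guards have weight in $[A,\theta^mA]$.
- Sets $Q\cup\{z_i\}$ have weight in $[\theta^{-m}A,A)$.
- All others have weight below $A/(6m)<\theta^{-m}A$.

So while an unasked transversal exists, the $2s$ leading diagnoses correspond to the guards and to $Q\cup\{z_1\},\dots,Q\cup\{z_s\}$, where $Q$ is the heaviest unasked transversal.

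**The query.** There are three kinds of queries.

- A query containing some $z_i$ has $|\mathbf D^+|\le1<s$.
- A query containing a layer atom outside $Q$ has $|\mathbf D^+|\le s-1$.
- A query $Q'\subseteq Q$ has $|\mathbf D^+|=2s-|Q'|$.

Hence $Q$ is the only query with an even split, and SPL asks it.

For ENT, rescale the leading weights to lie in $[1,\gamma]$. The even split has imbalance at most $s(\gamma-1)\le1/2$. Every other split has imbalance at least $(s+1)-(s-1)\gamma>1/2$. So ENT asks $Q$ as well.

**The length.** The session asks the transversals in order of decreasing weight until one is accepted or none is left. If $\mathcal K\setminus F$ is a guard, all $L$ are asked. This proves (a).

By Lemma 2, a random fault set is an initial minimal diagnosis with probability at least $5/6$. These diagnoses form $L+1$ groups of size $s$, one for the guards and one for each transversal. Conditionally, each group has probability at least $1/(\gamma(L+1))$. The group of the $t$-th transversal needs at least $t$ queries. As $\gamma\le5/4$, the expected length is at least
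$$\frac56\cdot\frac45\cdot\frac1{L+1}\sum_{t=1}^Lt=\frac L3 .$$
This proves (b). ∎

### Proof of Theorem 3

Call an iteration *productive* if its query has size one or is answered positively. By Lemma 1(c), there are at most $m$ productive iterations. Suppose each iteration is productive with probability at least $\delta$, given the past. Summing over iterations then bounds the expected length by $m/\delta$.

Fix a history after which the session continues, and put
$$\eta(Q):=\pi(\{\mathcal D:\mathcal D\cap Q=\emptyset\}).$$
Given the history, the choice of the next query is independent of $F$. By Lemma 2, a chosen query $Q$ is answered positively with probability at least $\kappa\,\eta(Q)$.

(a) By Lemma 3(a), the query has size one or satisfies $\eta(Q)\ge1/3$. So we may take $\delta=\kappa/3$.

(b) Put
$$\mu:=\max(1,m/n),\qquad \eta_0:=\frac1{144\mu},\qquad \beta_q:=\max(q,\lceil n/3\rceil).$$
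By Lemma 3 with $W=n$, an optimized query of size $q\ge2$ has $q\le n/2$ and is disjoint from at least $\beta_q$ of the samples.

Fix a set $Q$ of size $q$ with $\eta(Q)<\eta_0$. It is disjoint from at least $\beta_q$ samples with probability at most
$$\binom n{\beta_q}\eta_0^{\beta_q}\le2^n\eta_0^{\beta_q}\le(8\eta_0)^{\beta_q}.$$
The number of sets of size $q$ is at most $(9\mu)^{\beta_q}$. If $\beta_q\le m$, this follows from $\binom mq\le(em/\beta_q)^{\beta_q}\le(3em/n)^{\beta_q}$. Otherwise it follows from $\binom mq\le2^m$.

By the union bound, the probability that the chosen query has size at least two and $\eta(Q)<\eta_0$ is at most
$$\sum_{q\ge2}(72\mu\eta_0)^{\beta_q}=\sum_{q\ge2}2^{-\beta_q}\le\sum_{q\ge2}2^{-q}=\frac12 .$$
So we may take $\delta=\kappa\eta_0/2=\kappa/(288\mu)$. ∎

## Appendix B: Symbols and Meanings

| Symbol | Meaning |
|---|---|
| $m$ | bound on the number of possibly faulty sentences |
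| $n$ | number of leading diagnoses, or sample size |
| $\mathbf D^+(Q)$, $\mathbf D^-(Q)$ | leading diagnoses that avoid, respectively meet, $Q$ |
| $F$ | fault set that determines the answers |
| $\kappa$ | prior probability that no sentence is faulty |
| $\pi$ | $p$ normalized over all current minimal diagnoses |
| $s$, $r$ | number and size of the layers |
| $Q(v)$ | query that encodes the word $v$ |

## References

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, 24(6), 377–380.

Dasgupta, S. (2004). Analysis of a greedy active learning strategy. *Advances in Neural Information Processing Systems 17*.

de Kleer, J., & Williams, B. C. (1987). Diagnosing multiple faults. *Artificial Intelligence*, 32(1), 97–130.

de Kleer, J., & Williams, B. C. (1989). Diagnosis with behavioral modes. *Proceedings of IJCAI*.

Klee, V., & Minty, G. J. (1972). How good is the simplex algorithm? *Inequalities III*, 159–175.

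Kosaraju, S. R., Przytycka, T. M., & Borgstrom, R. (1999). On an optimal split tree problem. *Proceedings of WADS*.

Reiter, R. (1987). A theory of diagnosis from first principles. *Artificial Intelligence*, 32(1), 57–95.

Rodler, P. (2022). Random vs. best-first: Impact of sampling strategies on decision making in model-based diagnosis. *Proceedings of AAAI*.

Rodler, P. (2023). Sequential model-based diagnosis by systematic search. *Artificial Intelligence*, 323.

Rodler, P., & Eichholzer, M. (2019). A new expert questioning approach to more efficient fault localization in ontologies. arXiv:1904.00317.

Rodler, P., & Elichanova, F. (2020). Do we really sample right in model-based diagnosis? arXiv:2009.12178.

Rodler, P., & Schmid, W. (2018). Evaluating active learning heuristics for sequential diagnosis. arXiv:1807.03083.

Rodler, P., Schmid, W., & Schekotihin, K. (2017). A generally applicable, highly scalable measurement computation and optimization approach to sequential model-based diagnosis. arXiv:1711.05508.

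Shchekotykhin, K., Friedrich, G., Fleiss, P., & Rodler, P. (2012). Interactive ontology debugging: Two query strategies for efficient fault localization. *Journal of Web Semantics*, 12–13, 88–103.
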